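# Nonmonotone and degenerate metrics in the proximal ADMM algorithm: sharp convergence conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banert, Boţ and Csetnek proved that the variable metric proximal ADMM algorithm with a smooth term converges weakly to a saddle point if the metrics decrease and satisfy one of three coercivity assumptions. Other known results allow summable violations of monotonicity. We prove convergence for metrics which have unbounded variation and need not converge. For example, the deviations from a decreasing sequence may be merely square summable. Also, a constant metric may be replaced by arbitrary uniformly bounded and uniformly positive ones at iterations $k_0<k_1<\dots$ with $\sum_j 1/(k_{j+1}-k_j)<+\infty$. For nonincreasing deviation bounds, respectively nondecreasing gaps, these conditions are also necessary. Finally, for decreasing metrics and a positive Lipschitz constant, we show that the coercivity assumptions can be dropped if two consecutive primal iterates are averaged, and that an injectivity condition suffices for the iterates themselves.

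## 1 Introduction

The alternating direction method of multipliers (ADMM) and its proximal variants are standard tools for the following problem.

**Problem 1.** Let $\mathcal H,\mathcal G$ be real Hilbert spaces and $A:\mathcal H\to\mathcal G$ a bounded linear operator. Let $f$ on $\mathcal H$ and $g$ on $\mathcal G$ be proper, convex and lower semicontinuous. Let $h:\mathcal H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, $L\ge0$. Solve
$$\inf_{x\in\mathcal H}\{f(x)+h(x)+g(Ax)\}.\tag{1}$$

We write $S$ for the set of saddle points of the Lagrangian
$$l(x,z,y)=f(x)+h(x)+g(z)+\langle y,Ax-z\rangle .$$
For a bounded self-adjoint operator $M$ we put $\|u\|_M^2=\langle u,Mu\rangle$, even if $M$ is indefinite. The Loewner order is denoted by $\succcurlyeq$. Extending a method of Shefi and Teboulle [15], Banert, Boţ and Csetnek [1] studied the following scheme.

**Algorithm 2.** Given $c>0$, bounded self-adjoint operators $M_1^k$ on $\mathcal H$ and $M_2^k$ on $\mathcal G$, and a point $(x^0,z^0,y^0)$, set for $k\ge0$
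$$
\begin{aligned}
x^{k+1}&=\operatorname*{argmin}_x\Big\{f(x)+\langle x,\nabla h(x^k)\rangle+\tfrac c2\|Ax-z^k+c^{-1}y^k\|^2+\tfrac12\|x-x^k\|^2_{M_1^k}\Big\},\\
z^{k+1}&=\operatorname*{argmin}_z\Big\{g(z)+\tfrac c2\|Ax^{k+1}-z+c^{-1}y^k\|^2+\tfrac12\|z-z^k\|^2_{M_2^k}\Big\},\\
y^{k+1}&=y^k+c(Ax^{k+1}-z^{k+1}).
\end{aligned}
$$

We write $w^k=(x^k,z^k,y^k)$. Throughout, the subproblems are assumed to be uniformly strongly convex: for some $\alpha\in(0,c]$,
$$M_1^k+cA^*A\succcurlyeq\alpha\,\mathrm{Id},\qquad M_2^k+c\,\mathrm{Id}\succcurlyeq\alpha\,\mathrm{Id}\qquad\forall k\ge0.\tag{2}$$

The main theorem of [1] states that $(w^k)$ converges weakly to a point of $S$ if $S\ne\emptyset$,
$$M_1^k\succcurlyeq M_1^{k+1}\succcurlyeq\tfrac L2\mathrm{Id},\qquad M_2^k\succcurlyeq M_2^{k+1}\succcurlyeq0\qquad\forall k\ge0,\tag{3}$$
and one of the following holds for some $\alpha'>0$ and all $k$:

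- (I) $M_1^k-\frac L2\mathrm{Id}\succcurlyeq\alpha'\mathrm{Id}$;
- (II) $M_1^k-\frac L2\mathrm{Id}+A^*A\succcurlyeq\alpha'\mathrm{Id}$ and $M_2^k\succcurlyeq\alpha'\mathrm{Id}$;
- (III) $M_1^k-\frac L2\mathrm{Id}+A^*A\succcurlyeq\alpha'\mathrm{Id}$ and $2M_2^{k+1}\succcurlyeq M_2^k$.

The usual relaxation of the monotonicity in (3) is a condition of the type
$$M^{k+1}\preccurlyeq(1+\delta_k)M^k\quad\text{or}\quad\|M^{k+1}-M^k\|\le\delta_k,\qquad\text{with }\sum_k\delta_k<+\infty.\tag{4}$$
Such conditions were used for ADMM by He, Liao, Han and Yang [10], and for splitting methods in Hilbert spaces by Combettes and Vũ [4]. They also underlie later work on longer dual steps [6], indefinite proximal terms [7], degenerate metrics [13] and learned metrics [16]. To our knowledge, (4) is so far the weakest type of a priori condition on the variation of the metrics that gives convergence of the iterates for general convex data. It forces positive semidefinite metrics to converge pointwise.

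We keep the penalty parameter and the dual step of Algorithm 2 fixed and ask how much freedom there is in the metrics. In this paper:

- we prove weak convergence for metrics that need not satisfy (4) and need not converge, under one coercivity assumption implied by each of (I)–(III) (Theorem 7);
- we give one problem on which larger deviations lead to unbounded iterates, and deduce necessary and sufficient conditions for a broad class of deviation bounds (Theorem 9 and Corollary 10);
- we show that, under (3) and for $L>0$, coercivity can be replaced by injectivity, and that no such assumption is needed for $\big(\frac12(x^k+x^{k+1}),z^k,y^k\big)$ (Theorem 12).

We treat a change of metric as a relative error. For the proximal point algorithm, Rockafellar [14] allowed summable relative errors, and Han and He [8] allowed square summable ones. Case (A) of Theorem 7 rests on the idea of Han and He. To go beyond square summability, we charge each error to a block of earlier iterations, using a perturbed form of the monotonicity of the ADMM residual (see He and Yuan [11]). The resulting condition resembles the average dwell time condition for switched systems [12].

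## 2 Comparing Algorithm 2 with a reference iteration

We compare $M_1^k,M_2^k$ with bounded self-adjoint *reference metrics* $P_1^k,P_2^k$, which appear only in the analysis. Put $N^k=P_1^k-\frac L2\mathrm{Id}$ and consider the following conditions, for all $k\ge 0$:

- (R1) $N^k\succcurlyeq0$ and $P_2^k\succcurlyeq0$;
- (R2) $P_i^{k+1}\preccurlyeq P_i^k+\delta_k\mathrm{Id}$ for $i=1,2$, where $\delta_k\ge0$ and $\sum_k\delta_k<+\infty$;
- (R3) $N^k+cA^*A\succcurlyeq\alpha\,\mathrm{Id}$.

In this section we assume (R1), (R2) and $P_1^k+cA^*A\succcurlyeq\alpha\,\mathrm{Id}$. After decreasing $\alpha$ if necessary, the last condition follows from (R3), and also from (R1) when $L>0$.

The operators $P_i^k+\sum_{j\ge k}\delta_j\mathrm{Id}$ are positive semidefinite and nonincreasing. Hence $(P_i^k)$ is bounded and converges in the strong operator topology to some $P_i$. We set
$$\varepsilon_k=\sum_{i=1}^2\|M_i^k-P_i^k\|,\qquad \nu_k=\sum_{i=1}^2\|P_i^{k+1}-P_i^k\|.$$
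The letter $C$ denotes constants which may change from line to line but do not depend on iteration indices. Standard facts on convex functions and monotone operators can be found in [2].

Let $T_k$ be one step of Algorithm 2 with the metrics $P_1^k,P_2^k$. For $w=(x,z,y)$, the point $T_kw=(\hat x,\hat z,\hat y)$ and the residual $(r_x,r_z,r_y)=T_kw-w$ are characterized by
$$
\begin{gathered}
-\nabla h(x)-A^*\hat y-cA^*r_z-P_1^kr_x\in\partial f(\hat x),\\
\hat y-P_2^kr_z\in\partial g(\hat z),\qquad r_y=c(A\hat x-\hat z).
\end{gathered}\tag{5}
$$
The set $S$ is the set of zeros of the maximally monotone operator
$$\mathcal K(x,z,y)=(\partial f(x)+\nabla h(x)+A^*y)\times(\partial g(z)-y)\times\{z-Ax\}.$$
In particular, every $T_k$ fixes every point of $S$. We use the seminorms given by
$$
\begin{aligned}
\|w\|_k^2&=\|x\|^2_{P_1^k}+\|z\|^2_{P_2^k+c\,\mathrm{Id}}+c^{-1}\|y\|^2,\\
[w]_k^2&=\|x\|^2_{N^k}+\|z\|^2_{P_2^k}+c\|z+c^{-1}y\|^2 .
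\end{aligned}
$$

The first lemma is the two-point version of the basic inequality in [1].

**Lemma 3.** *Let $w=(x,z,y)$ and $w'=(x',z',y')$. Put $u=w-w'$, $\hat u=T_kw-T_kw'$, $s=\hat u-u$ and $G=\nabla h(x)-\nabla h(x')$. Then*
$$\|\hat u\|_k^2+[s]_k^2+\tfrac2L\big\|G+\tfrac L2s_x\big\|^2\le\|u\|_k^2,\tag{6}$$
*where the third term is omitted if $L=0$. Moreover, with $C$ independent of $w,w'$,*
$$\|\hat u\|\le C\|u\|_k.\tag{7}$$

**Proof.** Apply the monotonicity of $\partial f$ and $\partial g$ to (5), add the two inequalities, and insert $A\hat u_x=\hat u_z+c^{-1}s_y$. This gives
$$\langle G,\hat u_x\rangle+\langle P_1^ks_x,\hat u_x\rangle+\langle(P_2^k+c\,\mathrm{Id})s_z,\hat u_z\rangle+c^{-1}\langle s_y,\hat u_y\rangle+\langle s_z,s_y\rangle\le0 .$$
The three middle terms add up to $\frac12(\|\hat u\|_k^2-\|u\|_k^2+\|s\|_k^2)$. Furthermore,
$$\|s\|_k^2+2\langle s_z,s_y\rangle=[s]_k^2+\tfrac L2\|s_x\|^2 .$$
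If $L=0$, then $G=0$ and (6) follows. If $L>0$, the Baillon–Haddad inequality $\langle G,u_x\rangle\ge L^{-1}\|G\|^2$ yields
$$2\langle G,\hat u_x\rangle+\tfrac L2\|s_x\|^2\ge\tfrac2L\big\|G+\tfrac L2s_x\big\|^2,$$
and (6) follows again.

By (6), the quantities $\|\hat u_x\|_{P_1^k}$, $\|\hat u_z\|$, $\|\hat u_y\|$ and $\|s_y\|$ are at most $C\|u\|_k$. Since $\alpha\|\hat u_x\|^2\le\|\hat u_x\|^2_{P_1^k}+c\|\hat u_z+c^{-1}s_y\|^2$, we obtain (7). ∎

**Lemma 4.** *Let $w^+$ be obtained from $w$ by one step of Algorithm 2 with metrics $M_1,M_2$ satisfying (2). Then, with $C$ depending only on $\alpha$, $c$ and $\|A\|$,*
$$\|w^+-T_kw\|\le C\big(\|M_1-P_1^k\|+\|M_2-P_2^k\|\big)\|T_kw-w\|.$$

**Proof.** The operator
$$\xi\mapsto\partial f(\xi)+\nabla h(x)+A^*(y+c(A\xi-z))+M_1(\xi-x)$$
is $\alpha$-strongly monotone. Its value at $x^+$ contains $0$, and its value at $\hat x$ contains $(M_1-P_1^k)r_x$. Hence $\alpha\|x^+-\hat x\|\le\|M_1-P_1^k\|\|r_x\|$. The same argument for the second subproblem gives
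$$\alpha\|z^+-\hat z\|\le\|M_2-P_2^k\|\|r_z\|+c\|A\|\|x^+-\hat x\|.$$
Finally, $y^+-\hat y=cA(x^+-\hat x)-c(z^+-\hat z)$. ∎

For the sequence generated by Algorithm 2 we now set
$$\hat w^k=T_kw^k,\quad r^k=\hat w^k-w^k,\quad e^k=w^{k+1}-\hat w^k,\quad a_k=\|r^k\|,\quad\Delta_k=[r^k]_k .$$
Lemma 4 gives
$$\|e^k\|\le C\varepsilon_ka_k.\tag{8}$$

**Lemma 5.** *(i) For all $k\ge2$,*
$$\|Ar_x^k\|+\|r_z^k\|+\|r_y^k\|\le C\big(\Delta_{k-2}+\Delta_{k-1}+\Delta_k+\|e^{k-2}\|+\|e^{k-1}\|\big).$$
*Under (R3), the same bound holds for $a_k$.*

*(ii) For all $n\ge m\ge0$,*
$$a_n\le C\exp\Big(C\sum_{k=m}^{n-1}(\varepsilon_k+\nu_k)\Big)a_m .$$

**Proof.** (i) Let $t^k=r_z^k+c^{-1}r_y^k=A\hat x^k-z^k$. Since the reference metrics are bounded, $\|t^k\|+\|P_2^kr_z^k\|\le C\Delta_k$. By (5),
$$\hat z^k=\operatorname{prox}_{g/c}\big(\hat z^k+c^{-1}\hat y^k-c^{-1}P_2^kr_z^k\big).$$
The proximal map is nonexpansive and $\hat w^k-\hat w^{k-1}=r^k+e^{k-1}$. Therefore
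$$\|r_z^k\|\le C(\Delta_{k-1}+\Delta_k+\|e^{k-1}\|)\qquad\forall k\ge1.$$
The same bound follows for $r_y^k=c(t^k-r_z^k)$. For $Ar_x^k$ we use
$$A(r_x^k+e_x^{k-1})=t^k-t^{k-1}+r_z^{k-1}+e_z^{k-1}.$$
Under (R3) we have in addition $\alpha\|r_x^k\|^2\le\Delta_k^2+c\|Ar_x^k\|^2$.

(ii) Let $\sigma_k=\|r^k\|_k$, so that $\sigma_k\le Ca_k$. Put $q=T_k\hat w^k-\hat w^k=T_k\hat w^k-T_kw^k$. Lemma 3 gives $\|q\|_k\le\sigma_k$ and $\|q\|\le C\sigma_k$. Hence
$$\|q\|_{k+1}\le(\|q\|_k^2+\nu_k\|q\|^2)^{1/2}\le(1+C\nu_k)\sigma_k.$$
Next,
$$r^{k+1}-q=(T_{k+1}w^{k+1}-T_{k+1}\hat w^k)-e^k+(T_{k+1}\hat w^k-T_k\hat w^k).$$
By (7), Lemma 4 and (8), the norm of this vector is at most $C\|e^k\|+C\nu_k\|q\|\le C(\varepsilon_k+\nu_k)a_k$. Consequently,
$$\sigma_{k+1}\le\sigma_k+C(\varepsilon_k+\nu_k)a_k,\qquad a_{k+1}\le C\sigma_k+C(\varepsilon_k+\nu_k)a_k.$$
It follows that $a_n\le Ca_m+C\sum_{k=m}^{n-1}(\varepsilon_k+\nu_k)a_k$. The discrete Gronwall inequality completes the proof. ∎

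We also need a variant of Opial's argument, close to the one in [1].

**Lemma 6.** *Suppose that $(w^k)$ is bounded and that $\|w^k-w^*\|_k$ converges for every $w^*\in S$. Let $(v^k)$ be either $(w^k)$ or $(\frac12(w^k+w^{k+1}))$. If all weak sequential cluster points of $(v^k)$ lie in $S$, then $(v^k)$ converges weakly.*

**Proof.** Write $\|\cdot\|_k^2=\langle\cdot,W_k\,\cdot\rangle$ with $W_k$ self-adjoint, and let $W$ be the strong limit of $(W_k)$. Let $w_1,w_2$ be weak sequential cluster points of $(v^k)$. The sequence
$$\|w^k-w_1\|_k^2-\|w^k-w_2\|_k^2=\langle2w^k-w_1-w_2,W_k(w_2-w_1)\rangle$$
converges. So $\langle w^k,W(w_2-w_1)\rangle$ converges, and so does $\langle v^k,W(w_2-w_1)\rangle$. This forces $\|w_1-w_2\|_W=0$, that is, $z_1=z_2$, $y_1=y_2$ and $\|x_1-x_2\|_{P_1}=0$. Since $Ax_i=z_i$ and $P_1+cA^*A\succcurlyeq\alpha\,\mathrm{Id}$, also $x_1=x_2$. ∎

## 3 Convergence of the iterates under weaker assumptions on the metrics

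We first relax the monotonicity of the metrics, then show that the resulting conditions are sharp, and finally turn to the coercivity assumption.

### 3.1 Metrics that are neither monotone nor convergent

**Theorem 7.** *In the setting of Problem 1, let $S\neq\emptyset$ and let $(w^k)$ be generated by Algorithm 2 with metrics satisfying (2). Suppose that there are reference metrics with (R1)–(R3) for which one of the following holds:*

*(A) $\sum_k\varepsilon_k^2<+\infty$;*

*(B) there are nonnegative sequences $(\rho_k)$ and $(b_k)$, the latter nondecreasing, such that*
$$\sum_{k=m}^n(\varepsilon_k+\nu_k)\le b_m+\sum_{k=m}^n\rho_k\quad\forall n\ge m\ge0,\qquad\sum_ke^{\kappa b_k}\rho_k^2<+\infty\quad\forall\kappa>0.$$

*Then $\sum_k\|w^{k+1}-w^k\|^2<+\infty$ and $(w^k)$ converges weakly to a saddle point of $l$.*

For constant $(b_k)$, the second requirement in (B) just says that $(\rho_k)$ is square summable.

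**Proof.** Fix $w^*\in S$ and put $R_k=\|w^k-w^*\|_k$.

*Step 1: bounding the residuals by the errors.* Lemma 3 with $w'=w^*$ and (R2) give
$$\|\hat w^k-w^*\|\le CR_k,\qquad\|\hat w^k-w^*\|_{k+1}^2+\Delta_k^2\le(1+C\delta_k)R_k^2.\tag{9}$$
Let $V_n=(R_n^2+\sum_{k<n}\Delta_k^2)^{1/2}$. By (9) and the triangle inequality,
$$R_{n+1}\le(1+C\delta_n)R_n+C\|e^n\|,\qquad V_{n+1}\le(1+C\delta_n)V_n+C\|e^n\|.\tag{10}$$
Hence $V_{n+1}\le C(1+\sum_{k\le n}\|e^k\|)$. Now take $\ell^2$-norms in Lemma 5(i), bound the $\ell^2$-norm of the errors by their $\ell^1$-norm, and use (8). We obtain
$$\Sigma_n:=\Big(\sum_{k\le n}a_k^2\Big)^{1/2}\le C\Big(1+\sum_{k\le n}\varepsilon_ka_k\Big).\tag{11}$$

*Step 2: bounding the errors by the residuals.* We claim that there is a nonnegative square summable sequence $(\theta_k)$ with
$$\sum_{k\le n}\varepsilon_ka_k\le C+\sum_{k\le n}\theta_ka_k\qquad\forall n\ge0.\tag{12}$$
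Under (A), take $\theta_k=\varepsilon_k$. If (B) holds with $\sum_k\rho_k<+\infty$, then $(\varepsilon_k)$ is summable and (A) holds.

It remains to treat (B) with $\sum_k\rho_k=+\infty$. The sequence $(\rho_k)$ is bounded, so we can split the nonnegative integers into consecutive finite intervals $I_0,I_1,\dots$ such that
$$1\le\sum_{k\in I_j}\rho_k\le1+\sup_k\rho_k .$$
Let $m\in I_j$. Since $(b_k)$ is nondecreasing, (B) gives $\sum_{k\in I_j\cup I_{j+1}}(\varepsilon_k+\nu_k)\le b_m+C$. By Lemma 5(ii), there are constants $C_0,\kappa$, independent of $j$ and $m$, such that
$$\sum_{k\in I_{j+1}}\varepsilon_ka_k\le(b_m+C)\,Ce^{C(b_m+C)}a_m\le C_0e^{\kappa b_m}a_m .$$
Multiply by $\rho_m$ and sum over $m\in I_j$. With $\theta_m=C_0e^{\kappa b_m}\rho_m$, which is square summable by (B), we get
$$\sum_{k\in I_{j+1}}\varepsilon_ka_k\le\sum_{m\in I_j}\theta_ma_m .$$
If $n\in I_J$, summing over $j<J$ proves (12), with the constant $\sum_{k\in I_0}\varepsilon_ka_k$.

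*Step 3: convergence.* By (11), (12) and the Cauchy–Schwarz inequality, for $n\ge m$,
$$\Sigma_n\le C\Big(1+\sum_{k<m}\theta_ka_k\Big)+C\Big(\sum_{k\ge m}\theta_k^2\Big)^{1/2}\Sigma_n .$$
Fix $m$ so large that the coefficient of $\Sigma_n$ on the right is at most $\frac12$. Then $(\Sigma_n)$ is bounded, so $\sum_ka_k^2<+\infty$. By (12) and (8), $\sum_k\|e^k\|<+\infty$. Since $w^{k+1}-w^k=r^k+e^k$, the first assertion follows.

By (10), $(R_k)$ converges, for every choice of $w^*\in S$. By (9), $(w^k)$ is bounded. According to (5),
$$\big(\nabla h(\hat x^k)-\nabla h(x^k)-cA^*r_z^k-P_1^kr_x^k,\ -P_2^kr_z^k,\ -c^{-1}r_y^k\big)\in\mathcal K(\hat w^k).$$
The left-hand side and $\hat w^k-w^k$ tend strongly to $0$. The graph of a maximally monotone operator is sequentially closed in the weak × strong topology. Hence every weak sequential cluster point of $(w^k)$ lies in $S$, and Lemma 6 applies. ∎

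**Remark 8.** (i) The theorem of [1] is the special case $P_i^k=M_i^k$, $\delta_k=\varepsilon_k=0$, because each of (I)–(III) implies (R3). In particular, the extra conditions on $M_2^k$ in (II) and (III) are superfluous. For positive semidefinite metrics, both conditions in (4) imply (R2).

(ii) Let $P_1,P_2$ be constant and satisfy (R1) and (R3). Then (A) covers
$$M_i^k=P_i+\frac{1+(-1)^k}{(k+1)^{2/3}}\,\mathrm{Id},$$
which violates (4). Condition (B) covers metrics which do not converge at all; see Corollary 10(iii) and (iv). The bounds in (R1) concern only the reference metrics, so the metrics actually used may violate them infinitely often.

(iii) The operators $M_i^k$ enter the proof only through (8). Thus Theorem 7 is also a relative error criterion for inexact evaluations of $T_k$, and under (B) the tolerances need not tend to zero.

### 3.2 Optimality of the conditions on the deviations

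For a nonnegative sequence $(\beta_k)$ we write $\bar\beta_k=\frac1{k+1}\sum_{j\le k}\beta_j$.

All counterexamples in this subsection use the same instance of Problem 1. Like the slowly convergent examples of Davis and Yin [5], it is a direct sum of ever slower rotations. Let $\mathcal H=\mathcal G=\ell^2_{\mathbb C}\times\ell^2_{\mathbb C}$, regarded as a real Hilbert space. Let $A$ multiply the $j$-th coordinate of each factor by
$$\omega_j=\frac1{2\sqrt{j+1}},\qquad j\ge0 .$$
Let $f=h=0$, $L=0$, $c=1$, and let $g$ be the indicator function of $\{0\}$. The only saddle point is $0$. The constant metrics $P_1=\mathrm{Id}-A^2\succcurlyeq\frac34\mathrm{Id}$ and $P_2=0$ satisfy (3) and (I).

**Theorem 9.** *Let $(\beta_k)$ be bounded and nonnegative, and suppose that one of the following holds:*

*(a) $\sum_k\bar\beta_k^2=+\infty$;*

*(b) there are $\beta>0$ and integers $m_n\to+\infty$ and $l_n$ with $l_n/\log m_n\to+\infty$, such that $\beta_k\ge\beta$ whenever $m_n\le k\le m_n+l_n$;*

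*(c) $\sup_k\sqrt k\,\bar\beta_k=+\infty$.*

*Then, for the instance above, there are a starting point and metrics with*
$$M_1^k\succcurlyeq\tfrac13\mathrm{Id},\qquad\|M_1^k-P_1\|\le\beta_k,\qquad M_2^k=0,$$
*for which $(w^k)$ is unbounded. In case (c) one can take $M_1^k=\tau_k^{-1}\mathrm{Id}-A^*A$ with scalar step sizes $\tau_k$.*

**Proof.** After dividing $(\beta_k)$ by a constant, we may assume $\beta_k\le1$. We take $z^0=0$ and $M_1^k=H_k^{-1}-A^2$, where $H_k$ is self-adjoint and $\|H_k-\mathrm{Id}\|\le\beta_k/2$. These metrics satisfy the stated bounds. We have $z^k=0$ for all $k$, and the algorithm reads
$$x^{k+1}=x^k+H_kp^k,\qquad y^{k+1}=y^k+Ax^{k+1},\qquad\text{where }p^k=-A(y^k+Ax^k).$$
If $H_k=\tau\,\mathrm{Id}$, then the $j$-th coordinate pair of $(x^k,y^k)$ in either factor is multiplied by $B_{\omega_j}(\tau)$, where
$$B_\omega(\tau)=\begin{pmatrix}1-\tau\omega^2&-\tau\omega\\ \omega(1-\tau\omega^2)&1-\tau\omega^2\end{pmatrix}.$$

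*A construction for (a) and (b).* Let $\|d^k\|\le\frac12\beta_k\|p^k\|$. Then $H_k$ can be chosen so that
$$x^{k+1}=x^k+p^k+d^k.\tag{13}$$
Indeed, if $d^k\ne0$, let $H_k-\mathrm{Id}$ be $\|d^k\|/\|p^k\|$ times an orthogonal reflection that maps $p^k/\|p^k\|$ to $d^k/\|d^k\|$. We always take $d^k$ in the second factor, where we start from zero. The first factor then evolves by the matrices $B_{\omega_j}(1)$.

The matrix $B_\omega(1)$ has the eigenvector $(1,-\mathrm i\sqrt{1-\omega^2})$ with eigenvalue $\lambda=1-\omega^2+\mathrm i\omega\sqrt{1-\omega^2}$. Note that $|\lambda|^2=1-\omega^2$ and $|\lambda-1|=\omega$.

Let $(\eta_k)$ be nonnegative, nonincreasing and square summable. Start the $j$-th coordinate pair of the first factor at $\xi_j$ times this eigenvector, where
$$\xi_j^2=(\eta_j^2-\eta_{j+1}^2)/\omega_j^2 .$$
This is possible because $\sum_j\xi_j^2=4\sum_j\eta_j^2<+\infty$. For $j\ge k$ we have $(1-\omega_j^2)^k\ge\frac34$, so
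$$\|p^k\|^2\ge\sum_{j\ge k}(1-\omega_j^2)^k(\eta_j^2-\eta_{j+1}^2)\ge\tfrac34\eta_k^2 .$$
Thus every $d^k$ in the second factor with $\|d^k\|\le\beta_k\eta_k/4$ is allowed in (13).

*Case (a).* Since $(\bar\beta_n)\notin\ell^2$, there is a nonnegative $(\mu_n)\in\ell^2$ with $\sum_n\mu_n\bar\beta_n=+\infty$. Put $\eta_k=\sum_{n\ge k}\mu_n/(n+1)$. This sequence is nonincreasing. It is square summable, because the Cesàro operator, and hence its adjoint, is bounded on $\ell^2$ (Hardy's inequality [9]). Moreover,
$$\sum_k\beta_k\eta_k=\sum_n\mu_n\bar\beta_n=+\infty .$$

Split the indices into consecutive finite intervals $J_1,J_2,\dots$ with $\sum_{k\in J_n}\beta_k\eta_k/4\ge n+1$. For $k\in J_n$, let $d^k$ be $\beta_k\eta_k/4$ times the $j_n$-th unit vector of the second factor, where $j_n$ has not been used before. Since $B_\omega(1)$ tends to the identity as $\omega\to0$, we can take $j_n$ so large that this coordinate of $x$ is at least $n$ after the steps in $J_n$. Hence $(x^k)$ is unbounded.

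*Case (b).* Passing to a subsequence, we may assume that the intervals $[m_n,m_n+l_n]$ are disjoint. Take $\eta_k=1/(k+1)$ and $\tau=1+\mathrm i\beta/2$. The eigenvalues of $B_\omega(\tau)$ are $1\pm\mathrm i\sqrt\tau\,\omega+O(\omega^2)$, and $\sqrt\tau$ is not real. So we can fix $j$ such that $B_{\omega_j}(\tau)$ has an eigenvalue $\lambda$ with $|\lambda|>1$.

Let $\psi\neq0$ be a linear functional on $\mathbb C^2$ with $\psi\circ B_{\omega_j}(\tau)=\lambda\psi$. Its kernel is spanned by an eigenvector. The identity
$$B_\omega(\tau)(1,\omega)^T=(1-2\tau\omega^2,\ \omega(2-2\tau\omega^2))^T$$
shows that $(1,\omega_j)$ is not an eigenvector. Hence $\psi(1,\omega_j)\ne0$.

We perturb only the $j$-th coordinate of the second factor. At step $k=m_n$ we take $d_j^k=\pm\beta\eta_k/4$, which adds $d_j^k(1,\omega_j)$ to the new coordinate pair. For one of the two signs, the value of $|\psi|$ at this pair is at least $\beta|\psi(1,\omega_j)|/(4(m_n+1))$. In each of the next $l_n$ steps we take $d_j^k=(\tau-1)p_j^k$. This is allowed in (13) and multiplies the pair by $B_{\omega_j}(\tau)$. At all other steps we take $d^k=0$. Since $|\lambda|^{l_n}/(m_n+1)\to+\infty$, the iterates are unbounded.

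*Case (c).* We use $H_k=(1+s_k)\mathrm{Id}$ with $0\le s_k\le\beta_k/2$. Suppose that $s_0,\dots,s_{m-1}$ have been chosen, and let $K>0$. We will find $n>m$, numbers $s_m,\dots,s_{n-1}$ and $\omega\in\{\omega_j:j\ge0\}$ with
$$\|B_\omega(1+s_{n-1})\cdots B_\omega(1+s_0)\|\ge K-2.\tag{14}$$
Repeating this for $K=1,2,\dots$ makes the linear maps $(x^0,y^0)\mapsto(x^n,y^n)$ unbounded in norm. The uniform boundedness principle then provides the starting point.

Let $q$ be a large integer and $\omega=\omega_{qn-1}=1/(2\sqrt{qn})$, so that $n\omega^2\le1/q$. By (c), we can choose $n>m$ such that
$$m\omega\le1/q,\qquad\frac\omega2\sum_{m\le k<n}\beta_k\ge qK.$$
Divide the circle into $q$ equal arcs. For one of them, the indices $k\in[m,n)$ whose angle $k\omega$ lies in the arc satisfy $\frac\omega2\sum\beta_k\ge K$. Choose $s_m,\dots,s_{n-1}$ supported on these indices, with $\omega\sum_{m\le k<n}s_k=K$. Let $\phi$ be an angle in this arc.

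Let $U_\phi$ be the rotation by $\phi$, and put $Z_\phi=U_{-\phi}\begin{pmatrix}0&1\\0&0\end{pmatrix}U_\phi$. Uniformly in $k$,
$$X_k:=U_{-(k+1)\omega}B_\omega(1+s_k)U_{k\omega}=I-s_k\omega Z_{k\omega}+O(\omega^2).$$
Put $Y_k=I$ for $k<m$ and $Y_k=I-s_k\omega Z_\phi$ for $m\le k<n$. Then $\sum_{k<n}\|X_k-Y_k\|\le C(K+1)/q$ with an absolute constant $C$. Since $\|Y_k\|\le e^{s_k\omega}$ for $k\ge m$, it follows that
$$\|X_{n-1}\cdots X_0-Y_{n-1}\cdots Y_0\|\le e^K\big(e^{C(K+1)/q}-1\big)\le1$$
if $q$ is large enough. As $Z_\phi^2=0$, we have $Y_{n-1}\cdots Y_0=I-KZ_\phi$, whose norm is at least $K-1$. Finally, $X_{n-1}\cdots X_0$ is $U_{-n\omega}$ times the product in (14). This proves (14). ∎

We call a bounded nonnegative sequence $(\beta_k)$ *admissible* if the following holds. For every instance of Problem 1 with $S\ne\emptyset$, every $c>0$, all constant reference metrics with (R1) and (R3), and all metrics with (2) and $\varepsilon_k\le\beta_k$, Algorithm 2 converges weakly to a saddle point from every starting point.

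**Corollary 10.** *Let $(\beta_k)$ be bounded and nonnegative, and let $\beta>0$.*

*(i) Suppose that, for some $C$, one has $\sum_{k=m}^n\beta_k\le C\big(1+\sum_{k=m}^n\bar\beta_k\big)$ for all $n\ge m$. Then $(\beta_k)$ is admissible if and only if $\sum_k\bar\beta_k^2<+\infty$.*

*(ii) A nonincreasing sequence $(\beta_k)$ is admissible if and only if $\sum_k\beta_k^2<+\infty$.*

*(iii) Let $\beta_k=\beta$ at the indices $k_0<k_1<\dots$ and $\beta_k=0$ elsewhere. If*
$$\sum_j\frac1{k_{j+1}-k_j}<+\infty,$$
*then $(\beta_k)$ is admissible. If the gaps $k_{j+1}-k_j$ are nondecreasing, the converse holds as well.*

*(iv) Let $\beta_k=\beta$ for $2^j\le k<2^j+l_j$, where $j\ge1$ and $l_j\in\{0,\dots,2^j\}$, and let $\beta_k=0$ elsewhere. Then $(\beta_k)$ is admissible if $l_j/j\to0$, and it is not admissible if $(l_j/j)$ is unbounded.*

**Proof.** For constant reference metrics we have $\nu_k=0$.

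(i) Use (B) with $b_k=C$ and $\rho_k=C\bar\beta_k$. For the converse, use Theorem 9(a).

(ii) Use (A). For the converse, use $\bar\beta_k\ge\beta_k$ and Theorem 9(a).

(iii) Put $\rho_k=\beta/(k_{j+1}-k_j)$ for $k_j\le k<k_{j+1}$, and $\rho_k=0$ for $k<k_0$. Then $\sum_k\rho_k^2=\beta^2\sum_j1/(k_{j+1}-k_j)$. An interval containing $p\ge1$ of the indices $k_j$ contains $p-1$ complete gaps. So (B) holds with $b_k=\beta$ whenever the series converges.

If the gaps are nondecreasing, then $k_{j+1}\le(k_0+1)(j+1)(k_{j+1}-k_j)$. For $k_j\le k<k_{j+1}$ this gives
$$\bar\beta_k\ge\frac{\beta(j+1)}{k_{j+1}}\ge\frac{\rho_k}{k_0+1}.$$
Hence Theorem 9(a) applies whenever the series diverges.

(iv) Put $\rho_0=0$ and $\rho_k=\beta l_j2^{1-j}$ for $2^{j-1}\le k<2^j$. Put $b_m=2\beta\max\{l_j:2^{j-1}\le m+1\}$. Suppose that the $j$-th group of indices meets $[m,n]$ and $2^{j-1}\ge m$. Then $[2^{j-1},2^j)\subseteq[m,n]$, and the $\rho_k$ on this subinterval add up to $\beta l_j$. Any other group meeting $[m,n]$ has $2^{j-1}<m<2^{j+1}$, and there are at most two of these. So the first inequality in (B) holds.

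If $l_j/j\to0$, then $b_k=o(\log k)$ and $\rho_k=O(k^{-1}\log k)$, so (B) holds. If $(l_j/j)$ is unbounded, Theorem 9(b) applies along a subsequence. ∎

**Remark 11.** (i) Arbitrary uniformly bounded metrics satisfying (2) may be used at all iterations $k=j^3$. In contrast, arbitrarily small deviations at the iterations $k=j^2$ can make the iterates unbounded. Likewise, $\beta_k=(k+1)^{-p}$ is admissible exactly for $p>\frac12$.

(ii) By Theorem 9(c), divergence occurs even with scalar step sizes for $\beta_k=(k+1)^{-p}$ with $0\le p<\frac12$, and for deviations at $k_j=\lfloor j^p\rfloor$ with $1\le p<2$. So the exponents $\frac12$ and $2$ are optimal already for the primal-dual method with a variable primal step size.

(iii) We do not have an exact criterion for every sequence $(\beta_k)$. The condition $\sum_k\bar\beta_k^2<+\infty$ is always necessary. Corollary 10(iv), with $l_j=\min\{j^2,2^j\}$, shows that it is not sufficient without some regularity. Our counterexamples are infinite dimensional, and we make no claim of necessity in finite dimensions.

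### 3.3 Convergence without a coercivity assumption

We now drop (R3). The next theorem applies in particular under (3), with none of (I)–(III). The steps $x^{k+1}-x^k$ then need not tend to zero.

**Theorem 12.** *In the setting of Problem 1, let $L>0$ and $S\ne\emptyset$. Let $(w^k)$ be generated by Algorithm 2 with metrics $M_i^k=P_i^k$ satisfying (R1) and (R2), and let $P_1$ be the strong limit of $(P_1^k)$.*

*(i) The sequence $\big(\frac12(x^k+x^{k+1}),z^k,y^k\big)$ converges weakly to a saddle point of $l$.*

*(ii) The sequence $(w^k)$ converges weakly to the same point if*
$$\ker A\cap\ker\big(P_1-\tfrac L2\mathrm{Id}\big)=\{0\}.\tag{15}$$

*(iii) If $P_1^k=P_1$ for all $k$ and (15) fails, then there are $f,g,h$ with $S\neq\emptyset$ and a starting point for which $(x^k)$ does not converge weakly.*

**Proof.** (i) Here $e^k=0$ and $r^k=w^{k+1}-w^k$. Fix $w^*=(x^*,z^*,y^*)\in S$ and put $v=\nabla h(x^*)$ and $R_k=\|w^k-w^*\|_k$. Lemma 3 and (R2) give
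$$R_{k+1}^2+\Delta_k^2+\tfrac2L\big\|\nabla h(x^k)-v+\tfrac L2r_x^k\big\|^2\le(1+C\delta_k)R_k^2 .$$
Thus $(R_k)$ converges, $(w^k)$ is bounded, and $\Delta_k\to0$. Together with Lemma 5(i), this shows that the sequences
$$\nabla h(x^k)-v+\tfrac L2r_x^k,\qquad N^kr_x^k,\qquad Ar_x^k,\qquad r_z^k,\qquad r_y^k\tag{16}$$
all tend strongly to $0$.

Let $\mathcal K_0$ be the maximally monotone operator obtained from $\mathcal K$ by replacing $\nabla h(x)$ with $v$. By (5) and (16), there are elements of $\mathcal K_0(w^{k+1})$ tending strongly to $0$. So every weak sequential cluster point of $(w^k)$ is a zero of $\mathcal K_0$. The set of zeros is convex and $(w^k)$ is bounded, so the same holds for the midpoints $\frac12(w^k+w^{k+1})$.

To see that the cluster points of the midpoints lie in $S$, it remains to prove that $\nabla h(\bar x)=v$ for every weak sequential cluster point $\bar x$ of $m^k=\frac12(x^k+x^{k+1})$.

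Let $\varphi=h-\langle v,\cdot\rangle$, which is minimized at $x^*$. The map $F=\mathrm{Id}-\frac2L\nabla\varphi$ is nonexpansive, and $x^{k+1}-Fx^k\to0$ by (16). The standard inequality
$$\varphi(x)\ge\varphi(x')+\langle\nabla\varphi(x'),x-x'\rangle+\tfrac1{2L}\|\nabla\varphi(x)-\nabla\varphi(x')\|^2,$$
applied with $x'=Fx$, gives
$$\varphi(x)-\varphi(Fx)\ge\tfrac1{2L}\|\nabla\varphi(x)+\nabla\varphi(Fx)\|^2=\tfrac L8\|F^2x-x\|^2 .$$
We sum this along the orbit of $x$. Since $\|F^{n+2}x-F^nx\|$ is nonincreasing in $n$,
$$\|F^{n+2}x-F^nx\|^2\le\frac{8(\varphi(x)-\varphi(x^*))}{L(n+1)}\le\frac{4\|x-x^*\|^2}{n+1}.$$
For fixed $n$ we have $x^{k+n}-F^nx^k\to0$ as $k\to+\infty$. Hence $\limsup_k\|x^{k+2}-x^k\|\le C/\sqrt{n+1}$ for every $n$, that is, $x^{k+2}-x^k\to0$.

We now have both $Fx^k-x^{k+1}\to0$ and $Fx^{k+1}-x^k\to0$. By nonexpansiveness, $\|Fm^k-x^k\|$ and $\|Fm^k-x^{k+1}\|$ are at most $\frac12\|r_x^k\|+o(1)$. As $(r_x^k)$ is bounded,
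$$\|Fm^k-m^k\|^2=\tfrac12\|Fm^k-x^k\|^2+\tfrac12\|Fm^k-x^{k+1}\|^2-\tfrac14\|r_x^k\|^2\to0 .$$
This means that $\nabla h(m^k)\to v$. Since $\nabla h$ is maximally monotone, $\nabla h(\bar x)=v$.

By Lemma 6, the midpoints converge weakly to a point of $S$. Since $r_z^k\to0$ and $r_y^k\to0$, statement (i) follows.

(ii) Let $d$ be a weak sequential cluster point of the bounded sequence $(r_x^k)$, and put $N=P_1-\frac L2\mathrm{Id}$. By (16), $Ad=0$. For every $\xi\in\mathcal H$ we have $\langle r_x^k,N^k\xi\rangle\to0$ and $N^k\xi\to N\xi$, so $Nd=0$. By (15), $d=0$. Hence $r_x^k\rightharpoonup0$, and $x^k=m^k-\frac12r_x^k$ has the same weak limit as $m^k$.

(iii) Let $d\ne0$ lie in both kernels. Take $f=g=0$ and $h=\frac L2\|\cdot\|^2$, so that $0\in S$. By (5), the starting point $(d,0,0)$ generates $w^k=((-1)^kd,0,0)$. ∎

**Remark 13.** Let $L>0$, let $A$ be compact and injective on an infinite dimensional space, and let $M_1^k=\frac L2\mathrm{Id}$ and $M_2^k=0$. Then (I), (II) and (III) all fail, while Theorem 12(ii) gives weak convergence of the iterates. The passage from weakly vanishing steps to weak convergence is analogous to Bruck's theorem [3] on the iterates of a single nonexpansive map. Here the map changes with $k$, and the two-point averages take the place of ergodic means.
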